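\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Optimal non-adaptive group testing for non-binary measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider group testing in which each item is defective with probability $p$, a defective item carries a load taking one of $K$ values, and a test returns the largest load in a pool. For continuous loads, Joly and Mallein gave a non-adaptive algorithm that misses a proportion $\epsilon$ of the defective items with about $p\log(1/\epsilon)/(\log 2)^2$ tests per item. We compute the asymptotically optimal number of tests, over all designs and decoders, for every fixed $\epsilon$ and every precision $K\to\infty$ outside the critical windows $K\asymp p^{-1/j}$, $j=1,2,\dots$ It is of order $p$ per item exactly when $K$ is at least a power of $1/p$.

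We also obtain the sharp threshold for finding all of the $N^\theta$ defective items among $N$, for every $\theta\in(0,1)$ and every law on finitely many levels. It holds over all non-adaptive designs and is attained with near-linear decoding time. As soon as there are two levels, it lies strictly below the binary counting bound for all $\theta<\log 2/(1+\log 2)$.
\end{abstract}

\section{Introduction}

In group testing, one looks for a few defective items in a large collection by testing pools of items. The idea goes back to Dorfman \cite{Dor43}, and we refer to \cite{AJS19} for a survey. A procedure is \emph{non-adaptive} if all pools are chosen before any result is known. The classical test only reports whether a pool contains a defective item. A PCR test also measures a viral load, and on a logarithmic scale the load of a pool is close to the largest load in it. This led Joly and Mallein \cite{JM22} to the following model.

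\paragraph{Loads and efficiency.}
There are $N$ items with independent loads $X_1,\dots,X_N$. A load is $0$ with probability $1-p$. Otherwise the item is defective, and its load is uniform on $\{1/K,\dots,1\}$, or on $(0,1]$ if $K=\infty$. We write $S$ for the set of defective items and $k=pN$. A \emph{scheme} consists of pools $P_1,\dots,P_T$ and of an estimate $\hat S$ computed from the results
\[
V_t=\max_{i\in P_t}X_i ,
\]
an empty pool giving $0$. Its efficiency is $T/N$, and we set
\[
E^*_\epsilon(p,K)=\inf\big\{T/N:\ \E|\hat S\triangle S|\le\epsilon k\big\},
\]
the infimum being over all $N$ and all schemes. By averaging, nothing is lost in taking schemes deterministic. We call $\lambda_t=p|P_t|$ the \emph{intensity} of a pool and write $t\ni i$ for $i\in P_t$. Logarithms are natural, $h$ is the binary entropy function, and $a=\log 2$.

\paragraph{Earlier results.}
Joly and Mallein pool the rows, columns and diagonals of a square grid. Their main bound is
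\begin{equation}\label{eq:JM}
E^*_\epsilon(p,\infty)\lesssim a^{-2}\,p\log(1/\epsilon)\qquad\text{as $p\to0$, then $\epsilon\to0$.}
\end{equation}
They also find all defective items of a grid, where $k\asymp N^{1/2}$, with about $a^{-2}k\log(1/p)$ tests. For fixed finite $K$ they reach an efficiency of order $p$ by letting a fixed proportion of the healthy items be false positives, which then far outnumber the defective items.

The model is now known as \emph{tropical group testing}, after Wang, Gabrys and Vardy \cite{WGV23}, who study zero-error schemes in which samples may be added with delays (see also \cite{KW23}). The closest work to ours is by Paligadu, Johnson and Aldridge \cite{PJA24}. They study exact recovery for $K$ fixed and $k\approx N^\theta$, with a prescribed number of items at each level. Their analysis concerns Bernoulli designs, where their algorithm-independent bounds match their algorithm in part of the parameter range. For equally likely levels their gain over the corresponding binary algorithm is of second order, the leading term being $e\max(\theta,1-\theta)k\log N$. For general designs they give a counting bound. In the binary case $K=1$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL21} proved that the threshold over all designs is $\tau_{\rm bin}k\log N$, where
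\[
\tau_{\rm bin}=\max\{\theta/a^2,\ (1-\theta)/a\}.
\]
See \cite{SC17,MS25} for approximate recovery with binary tests.

\paragraph{Detection of most defective items.}
For a possibly empty list $\bl=(\lambda_1,\dots,\lambda_L)$ of positive numbers, let $R_\bl(x)$ be a sum of independent Bernoulli variables with parameters $e^{-\lambda_jx}$. Put
\[
w(\bl)=\sum_{j}\frac1{\lambda_j},\qquad \Phi_m(\bl)=\int_0^1\P(R_\bl(x)<m)\,\dd x,\qquad
c_m(\epsilon)=\inf\{\E w(\bl):\ \E\Phi_m(\bl)\le\epsilon\},
\]
where the infimum is over random lists taking finitely many values. The function $c_m$ is finite and convex on $(0,1)$, hence continuous. Let also $C_K=\max_{0\le y\le1}Ky^{K-1}h(y)$.

\begin{theorem}\label{thm:most}
Fix $\epsilon\in(0,1)$ and let $p\to0$, with $K=K(p)$.
\begin{enumerate}[label=(\roman*)]
\item Let $m\ge2$ be an integer. If $pK^{m-2}\to0$ and $pK^{m-1}\to\infty$, which for $m=2$ includes $K=\infty$, then
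\[
E^*_\epsilon(p,K)/p\longrightarrow c_m(\epsilon).
\]
Moreover, as $\epsilon\to0$,
\begin{equation}\label{eq:expansion}
a^2c_m(\epsilon)=\log\frac1\epsilon+(m-2)\log\log\frac1\epsilon-\log\big((m-1)!\,a^{m-1}\big)+o(1).
\end{equation}
\item If $K\to\infty$ and $\log K=o(\log(1/p))$, then
\[
E^*_\epsilon(p,K)\sim e(1-\epsilon)\,\frac{p\log(1/p)}{\log K}.
\]
\item If $K<\infty$ is fixed, then $1-K\epsilon-o(1)\le \dfrac{C_K\,E^*_\epsilon(p,K)}{p\log(1/p)}\le1+o(1)$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:JM} becomes an exact limit at each $\epsilon$, with a converse for all designs. Its leading term also remains valid when $K$ is an arbitrarily small power of $1/p$, even with false positives counted as errors.

\paragraph{Detection of all defective items.}
For fixed $K$ we now label the positive levels $1<\dots<K$ and allow them any probabilities $\pi_1,\dots,\pi_K>0$. Put $q_r=\sum_{s>r}\pi_s$ and
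\[
f_r(\lambda)=\pi_r^{-1}e^{-\lambda q_r}h(e^{-\lambda\pi_r}),\qquad g(\lambda)=-\lambda\log(1-e^{-\lambda}).
\]
The function $g$ tends to $0$ at $0$ and $\infty$, and has a unique maximum $g(a)=a^2$. Define
\begin{equation}\label{eq:tau}
\tau=\inf\Big\{|\mu|:\ \int g\,\dd\mu\ge\theta,\ \ \int f_r\,\dd\mu\ge1-\theta\ \text{ for }1\le r\le K\Big\},
\end{equation}
over finitely supported positive measures $\mu$ on $(0,\infty)$, with total mass $|\mu|$. For uniform loads with $K\to\infty$ or $K=\infty$, put $\tau=\theta/a^2$.

\begin{theorem}\label{thm:all}
Fix $\theta,\gamma\in(0,1)$ and let $N\to\infty$ with $k=N^{\theta+o(1)}$. In each of the cases above, there are schemes with $T\le(1+\gamma)\tau k\log N$ that recover all loads with probability tending to $1$, using $O(N\log^2N)$ decoding operations. Conversely, all schemes with $T\le(1-\gamma)\tau k\log N$ satisfy $\P(\hat S=S)\to0$.
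\end{theorem}

For any $K\ge2$ we show that $\tau<\tau_{\rm bin}$ if and only if $\theta<a/(1+a)\approx0.409$. For uniform levels and small $\theta$ one has $\tau=(1-\theta)/C_K$, where $C_1\approx0.693$, $C_2\approx0.855$ and $C_K\sim e^{-1}\log K$.

\paragraph{Organization of the paper.}
Section~\ref{sec:box} describes the algorithm for Theorem~\ref{thm:most}(i) and (ii). Section~\ref{sec:lower} proves that no design does better, and Section~\ref{sec:asymp} proves \eqref{eq:expansion}. The two halves of Theorem~\ref{thm:all} are in Sections~\ref{sec:algo} and~\ref{sec:converse}. Section~\ref{sec:compare} compares $\tau$ with the binary threshold and proves Theorem~\ref{thm:most}(iii). We end with open questions. We write \emph{whp} for ``with probability tending to $1$''.

\section{The box algorithm}\label{sec:box}

\paragraph{The pools.}
Given $\bl$, let $n_j=\lceil\lambda_j/p\rceil$. Place the items at the points of an $n_1\times\dots\times n_L$ box and test all axis-parallel lines, as in classical array testing \cite{BMS00}. Two pools share at most one item, and $T/N=\sum_j1/n_j\le p\,w(\bl)$. The empty list stands for one untested item, declared negative.

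\paragraph{The decision rule.}
Let $v_i=\min_{t\ni i}V_t$. Declare $i$ defective if $v_i>0$ and this minimum is attained in at least $m$ pools. For $m=2$ this is the rule of \cite{JM22}.

\paragraph{False negative and false positive rates.}
A pool $t\ni i$ \emph{shows} a defective item $i$ if $V_t=X_i$. The \emph{depth} of $i$ is $x=1-X_i$, which is the probability that another defective item has a strictly larger load. In any design, given $x$, the pool $t$ shows $i$ with probability
\begin{equation}\label{eq:show}
s_t(x)=(1-px)^{|P_t|-1}\le e^{p}e^{-\lambda_tx}.
\end{equation}
In the box these events are independent, and an item shown by $m$ pools is detected. The results of the pools of a non-defective item are also independent, and the $j$th takes a given positive value with probability at most $\lambda_j/K$. Such an item is therefore a false positive with probability at most
\begin{equation}\label{eq:FP}
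2^L(\max_j\lambda_j)^mK^{1-m}.
\end{equation}
When $K=\infty$ this probability is $0$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:most}(i) and (ii)]
In case (i), fix $\bl$. As $K\to\infty$, a defective item is missed with probability at most $\Phi_m(\bl)+o(1)$, while \eqref{eq:FP} is $o(p)$. A random list is implemented by juxtaposing boxes, with proportions of items approximating its law. Hence $\limsup E^*_\epsilon/p\le c_m(\epsilon')$ for every $\epsilon'<\epsilon$, and we conclude by continuity.

In case (ii), let $M=\log(1/p)/\log K$ and fix $\gamma\in(0,\epsilon)$. Take all $\lambda_j=1$, with $L=\lceil e(1+2\gamma)M\rceil$ and $m=\lceil(1+\gamma)M\rceil+1$. Each pool of a defective item shows it with probability at least $1/e-o(1)$. Since $M\to\infty$, the item is detected whp. Since $L=o(\log(1/p))$, the bound \eqref{eq:FP} is at most $2^Lp^{1+\gamma}=o(p)$. As in \cite{SC17}, leave a proportion $\epsilon-\gamma$ of the items untested. Then let $\gamma\to0$.
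\end{proof}

\section{The false negative rate of an arbitrary design}\label{sec:lower}

We show that a defective item is unlikely to be identified unless it is shown in $m$ essentially independent pools. Put $M=1$ in case (i) and $M=\log(1/p)/\log K$ in case (ii). Consider schemes with $\E|\hat S\triangle S|\le(\epsilon+o(1))k$ along a sequence $p\to0$. We may assume $T\le CMk$ for a constant $C$.

\subsection{Reduction to regular designs}

Juxtaposing copies of each scheme, we may assume $k\to\infty$. We may also assume that $K$ is finite. Indeed, if $K=\infty$, rounding the results up to multiples of $2^{-j}$ gives the model with precision $2^j$. By martingale convergence of the posterior probabilities, the smallest expected number of errors from the rounded results converges, as $j\to\infty$, to that from the exact results.

\begin{lemma}\label{lem:trim}
For any $A>0$, one can delete at most $CN/A$ items so that, with intensities computed after deletion,
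\begin{equation}\label{eq:regular}
\sum_{t\ni i}(1+\lambda_t)^{-2}\le AM\qquad\text{for every remaining item $i$.}
\end{equation}
\end{lemma}

\begin{proof}
Delete items violating \eqref{eq:regular} one at a time. At each deletion, charge the current value of $(1+\lambda_t)^{-2}$ to each pool containing the item. A pool is charged at most $\sum_{n\ge1}(1+pn)^{-2}\le1/p$ in total. So there are at most $T/(pAM)\le CN/A$ deletions.
\end{proof}

Fix the loads of the deleted items at values for which the conditional expected number of errors is at most its mean. The old results can then be computed from the new ones. This gives a scheme on the remaining items, in which $\epsilon$ and $T/k$ have grown by a factor at most $(1-C/A)^{-1}$. The claimed bounds are continuous in $\epsilon$, so it suffices to prove them under \eqref{eq:regular} for each fixed $A$.

Finally, we may assume $|\hat S|\le4k$. Replacing any larger estimate by $\emptyset$ adds at most $(2|S|-4k)_+$ errors, whose mean is $O(\sqrt k)$.

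\subsection{Items shown in too few pools}

Suppose each item $i$ is given disjoint sets of pools containing $i$, called its \emph{bundles}, which do not depend on the loads. We call the bundles \emph{admissible} if there are a constant $b$ and sets $B(1),\dots,B(T)$ of at most $bM$ pools such that every item has at most $b$ bundles that are not singletons, each contained in some $B(t)$. A defective item is \emph{faint} if the pools that show it are covered by at most $m-1$ of its bundles. Here $m\ge2$ may depend on $p$.

\begin{lemma}\label{lem:faint}
Suppose the bundles are admissible and $M^{-1}\log(pK^{m-2})\to-\infty$. Then the set $F$ of faint items in $\hat S$ satisfies $\E|F|=o(k)$.
\end{lemma}

\begin{proof}
Fix $d\le4k$. To a configuration $X$ with $|F|=d$, associate the configuration $X'$ obtained by setting the loads in $F$ to $0$. We bound the number of preimages of a given $X'$.

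For each $i\in F$ and each of its bundles, record the set of pools of that bundle that show $i$, if it is non-empty. Let $\mathcal G$ be the collection of recorded sets. The vector $V(X)$ is constant on each of them, and equals $V(X')$ outside their union. There are at most $2^T$ choices for the singletons in $\mathcal G$. The other sets are described by a multiset of at most $bd$ indices $t$ and a subset of each corresponding $B(t)$. So $\mathcal G$ takes at most
\[
2^T\,2^{T+bd}\,2^{b^2Md}=e^{O(Mk)}
\]
values. Together with $X'$ and one load for each set, $\mathcal G$ determines $V(X)$, and thus $\hat S$.

There are then at most $3^{4k}$ choices for $F\subset\hat S$ and for the set $F_0\subset F$ of its items shown in no pool. An item $i\in F\setminus F_0$ has load $\min_{t\ni i}V_t$. It only remains to give the loads in $F_0$. Items of $F_0$ contribute nothing to $\mathcal G$, so the total number of loads specified is $|\mathcal G|+|F_0|\le(m-1)d$.

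Hence $X'$ has at most $e^{O(Mk)}K^{(m-1)d}$ preimages. The probability of each is that of $X'$ multiplied by $\big(p/(K(1-p))\big)^d$. Summing over $X'$,
\[
\P(|F|=d)\le e^{O(Mk)}(2pK^{m-2})^d.
\]
For each $\delta>0$ the sum over $d\ge\delta k$ tends to $0$. Since $|F|\le4k$, the lemma follows.
\end{proof}

\subsection{Choice of the bundles}

Fix a small $\delta>0$. Choose $\Lambda$ such that $eA(1+\lambda)^2e^{-\lambda\delta}\le\delta^2$ for all $\lambda>\Lambda$. Call a pool \emph{small} if $\lambda_t\le\Lambda$ and \emph{large} otherwise. By \eqref{eq:show} and \eqref{eq:regular},
\begin{equation}\label{eq:large}
\sum_{t\ni i,\ t\text{ large}}s_t(x)\le\delta^2M\qquad\text{for }x\ge\delta.
\end{equation}
Each item is in at most $DM$ small pools, where $D=\lceil A(1+\Lambda)^2\rceil$. Let $\eta>0$ be small in terms of $\delta$ and $D$. Two distinct small pools are \emph{neighbours} if they share more than $\eta/p$ items. By double counting, a small pool has at most $\Lambda DM/\eta$ neighbours.

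Let $\bl^i$ list the intensities of the small pools containing $i$. Each non-empty small pool contributes $1/p$ to $\sum_iw(\bl^i)$, so
\begin{equation}\label{eq:cost}
\frac1N\sum_iw(\bl^i)\le\frac Tk.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:most}(i)]
The bundles of $i$ are the connected components of the neighbour graph restricted to the small pools containing $i$. They are admissible, with $B(t)$ the ball of radius $D$ around $t$ in the full neighbour graph.

Condition on $i$ being defective with depth $x$, and let $R_i$ be the number of its bundles in which some pool shows it. At most $D^2\eta/p$ other items belong to pools from two different bundles of $i$. Give each bundle its own independent copies of the loads of these items. Except with probability $(D+1)D^2\eta\le\delta$, the original loads and their copies all vanish, and $R_i$ is unchanged.

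After this modification the bundles are independent. The event that a pool does not show $i$ is increasing in the other loads. By Harris' inequality (increasing events of independent variables are positively correlated), the probability that no pool of a bundle shows $i$ is at least the product of the $1-s_t(x)$ over that bundle. The modified $R_i$ is thus stochastically dominated by a sum of independent Bernoulli variables, one for each small pool of $i$, with parameters $s_t(x)\le e^{-\lambda_tx}+2p$. Therefore
\[
\P(R_i\ge m\mid x)\le\P(R_{\bl^i}(x)\ge m)+2Dp+\delta.
\]
The first term on the right is non-increasing in $x$, so its average over the depth is at most $1-\Phi_m(\bl^i)+1/K$. With \eqref{eq:large} and $\P(x<\delta)\le\delta+1/K$, we get, uniformly in $i$,
\[
\P(i\text{ is faint}\mid i\in S)\ge\Phi_m(\bl^i)-3\delta-o(1).
\]
By Lemma~\ref{lem:faint}, all but $o(k)$ faint items on average are false negatives. Hence $N^{-1}\sum_i\Phi_m(\bl^i)\le\epsilon+4\delta$ for small $p$. By \eqref{eq:cost} and the definition of $c_m$, we have $T/k\ge c_m(\epsilon+4\delta)$. Let $\delta\to0$.
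\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:most}(ii)]
Let $m=\lfloor(1-\delta)M\rfloor$, so that $M^{-1}\log(pK^{m-2})\le-\delta\log K\to-\infty$. Start with the set $\mathcal U$ of small pools containing $i$. While some $t\in\mathcal U$ has more than $\eta M$ neighbours in $\mathcal U$, make these neighbours a bundle and remove them from $\mathcal U$. This happens at most $D/\eta$ times. Every other pool containing $i$, small or large, forms a singleton bundle. These bundles are admissible, with $B(t)$ the set of neighbours of $t$.

Condition on $i$ being defective with depth $x\ge\delta$. Let $J$ count the pools of the final set $\mathcal U$ that show $i$. For two pools that are not neighbours, the indicators of showing $i$ have covariance at most $1-(1-px)^{|P_t\cap P_{t'}|-1}\le\eta$. Thus, for small $\eta$ and $p$,
\[
\operatorname{Var}J\le DM(1+\eta M)+\eta D^2M^2\le\delta^3M^2,\qquad \E J\le e^p\,\frac{w(\bl^i)}{ex},
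\]
where the second bound uses $e^{-u}\le1/(eu)$. By Chebyshev's inequality and \eqref{eq:large}, with probability at least $1-2\delta$ the pools showing $i$ are covered by at most $\E J+2\delta M+D/\eta$ bundles. For small $p$, this number is at most $m-1$ whenever $w(\bl^i)/(ex)\le(1-4\delta)M$. Averaging over $x$,
\[
\P(i\text{ is not faint}\mid i\in S)\le\frac{w(\bl^i)}{e(1-4\delta)M}+3\delta+o(1).
\]
Lemma~\ref{lem:faint} and \eqref{eq:cost} give $1-\epsilon\le T/\big(e(1-4\delta)Mk\big)+3\delta+o(1)$. Let $\delta\to0$.
\end{proof}

\section{Asymptotics of the optimal efficiency as \texorpdfstring{$\epsilon\to0$}{epsilon tends to 0}}\label{sec:asymp}

Fix $m\ge2$ and put $\phi(w)=\dfrac{(aw)^{m-2}}{a\,(m-1)!}\,e^{-a^2w}$.

\begin{proposition}\label{prop:phi}
As $w\to\infty$, we have $\inf\{\Phi_m(\bl):w(\bl)=w\}\sim\phi(w)$.
\end{proposition}

\begin{proof}
For the upper bound, take $L=\lfloor aw\rfloor$ intensities equal to $\lambda=L/w=a+O(1/w)$. Then $(1-e^{-\lambda})^L=e^{-wg(\lambda)}\sim e^{-a^2w}$, and
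\[
\Phi_m(\bl)=\frac1\lambda\sum_{j=0}^{m-1}\binom Lj\int_{e^{-\lambda}}^1y^{j-1}(1-y)^{L-j}\,\dd y.
\]
As $e^{-\lambda}\to1/2$, each integral is equivalent to $(1-e^{-\lambda})^L/L$. The term $j=m-1$ dominates and gives $\phi(w)$.

For the lower bound, it suffices to consider a sequence of lists with $\Phi_m(\bl)\le\phi(w)$. Introduce the probability measure $\nu=w^{-1}\sum_j\lambda_j^{-1}\delta_{\lambda_j}$ and $Q(x)=\prod_j(1-e^{-\lambda_jx})$. Then
\[
Q(1)=\exp\Big(-w\int g\,\dd\nu\Big)\ge e^{-a^2w},\qquad(\log Q)'(x)=w\int\frac{\lambda^2}{e^{\lambda x}-1}\,\nu(\dd\lambda).
\]
The last integrand is bounded for $x\ge1/2$. Hence $\Phi_m(\bl)\ge\int_{1-1/w}^1Q\ge cQ(1)/w$ for a constant $c>0$. This forces $\int g\,\dd\nu\to a^2$, so $\nu$ converges weakly to $\delta_a$.

It follows that $Q(1-y/w)/Q(1)\to e^{-a^2y}$ for each $y>0$, and that at least $(a-o(1))w$ of the intensities are $a+o(1)$. Summing over the $(m-1)$-subsets of the latter, and using $1/(e^{\lambda_jx}-1)\ge1-o(1)$ for them, we get
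\[
\P(R_\bl(x)=m-1)\ge(1-o(1))\,Q(x)\,\frac{(aw)^{m-1}}{(m-1)!}
\]
uniformly on $(0,1]$. Fatou's lemma gives $\int_0^1Q\ge(1-o(1))Q(1)/(a^2w)$. Thus $\Phi_m(\bl)\ge(1-o(1))\phi(w)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:expansion}]
We check that random lists bring no gain. Fix $\delta\in(0,1)$. Choose $w_0$ such that, for $w\ge w_0$, the function $\phi$ is convex and decreasing, and $\Phi_m(\bl)\ge(1-\delta)\phi(w)$ whenever $w(\bl)=w$. If $w(\bl)\le w_0$, then $\Phi_m(\bl)\ge Q(1/2)/2\ge e^{-2a^2w_0}/2$.

Let $\psi$ be the tangent to $(1-\delta)\phi$ at a large point $\bar w$. On $[0,w_0]$ it is $O(\bar w\phi(\bar w))=o(1)$. So $\Phi_m(\bl)\ge\psi(w(\bl))$ for every list, and $\E w(\bl)\le\bar w$ implies $\E\Phi_m(\bl)\ge(1-\delta)\phi(\bar w)$. With Proposition~\ref{prop:phi}, this shows that $c_m(\epsilon)\to\infty$ and $\phi(c_m(\epsilon))\sim\epsilon$. Taking logarithms gives \eqref{eq:expansion}.
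\end{proof}

\begin{remark}
Equal intensities suffice to reach \eqref{eq:expansion}, and Section~\ref{sec:box} only used that two pools share at most one item. So the planar grids of \cite{JM22}, with prime side length and the rule of Section~\ref{sec:box}, are optimal up to the $o(1)$ term in \eqref{eq:expansion}.
\end{remark}

\section{An algorithm detecting all defective items}\label{sec:algo}

We prove the first half of Theorem~\ref{thm:all}, starting with fixed $K$. The plan, namely a spatially coupled design, a weighted score and a correction phase, is that of \cite{CGHL21} for binary tests. Spatial coupling was recently used for threshold tests in \cite{CHK26}. Here we need several pool sizes and a score that depends on the level.

Let $\chi(u)=-e^u\log(1-e^{-u})=\sum_{n\ge1}e^{-(n-1)u}/n$. This function is strictly decreasing, and it is the derivative of $e^uh(e^{-u})$. Therefore
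\begin{equation}\label{eq:chi}
f_r(\lambda)=\lambda e^{-\lambda q_{r-1}}\int_0^1\chi(s\lambda\pi_r)\,\dd s.
\end{equation}
Choose $\mu=\sum_j\mu_j\delta_{\lambda_j}$ with $|\mu|<(1+\gamma)\tau$ for which all constraints in \eqref{eq:tau} are strict. By \eqref{eq:chi}, there are an integer $W$ and $\zeta>0$ such that
\begin{equation}\label{eq:mean}
\sum_j\frac{\mu_j\lambda_j}{W}\sum_{s=1}^We^{-\lambda_jq_{r-1}}\chi(s\lambda_j\pi_r/W)>1-\theta+4\zeta\qquad\text{for all }r.
\end{equation}

\paragraph{The pools.}
Split the items into $G$ consecutive groups of nearly equal size, where $G$ is a large constant. Add $W-1$ groups of dummy items of that size at each end. The decoder draws their loads itself, with the same law as the real ones, and includes them in the results by taking maxima.

A \emph{window} is a set of $W$ consecutive groups. For each of the $G+W-1$ windows and each $j$, create $L_j=\lceil\mu_j\lambda_j(\log N)/W\rceil$ \emph{layers} of type $j$. Such a layer has $T_j=\lceil Wk/(G\lambda_j)\rceil$ pools, and each item of the window joins one of them uniformly, all choices being independent. Then
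\[
T\sim\frac{G+W-1}{G}\,|\mu|\,k\log N,
\]
which is below $(1+\gamma)\tau k\log N$ for $G$ large. Each real item is in $L=W\sum_jL_j=\Theta(\log N)$ pools.

Whp each group has $(1+o(1))\pi_rk/G$ items of each level $r$. We fix such loads, so that probabilities below refer to the design. In a layer of type $j$, the pool of $i$ avoids the other items of level $r$ from a given group of the window with probability $e^{-\lambda_j\pi_r/W}+o(1)$. These events are independent over groups, levels and layers.

\paragraph{The score.}
Let $i$ be a real item and $t\ni i$ a pool of type $j$. Let $s$ be the number of groups in its window that do not precede the group of $i$. Let $U_t$ be the largest load in $t$ from the preceding groups, or $0$ if there is none. Put
\[
\omega_{t,r}=-\log(1-e^{-s\lambda_j\pi_r/W}),\qquad\Sigma_{i,r}=\sum_{t\ni i}\omega_{t,r}\ind{U_t<r=V_t}.
\]
Recall that $v_i=\min_{t\ni i}V_t$. An item of level $r\ge1$ is \emph{bad} if $\Sigma_{i,r}<(1-\theta+3\zeta)\log N$; otherwise it satisfies $v_i=r$. A non-defective item is \emph{bad} if $v_i>0$ and $\Sigma_{i,v_i}\ge(1-\theta+\zeta)\log N$.

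\begin{lemma}\label{lem:design}
There are $\kappa\in(0,\theta/2)$ and $\eta>0$, with $\eta L\max\omega_{t,r}<\zeta\log N$, such that whp the following hold.
\begin{enumerate}[label=(\alph*)]
\item At most $N^{\theta-2\kappa}$ real items are bad.
\item Every real defective item is the only defective item in at least $2\eta L$ of its pools.
\item For a set $B$ of real items, let $\Gamma(B)$ be the set of real items $i$ having at least $\eta L$ pools that meet $B\setminus\{i\}$. Then $|\Gamma(B)|\le|B|/2$ whenever $|B|\le N^{\theta-\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $X_i=r$, then $\P(U_t<r=V_t)\to e^{-\lambda_jq_{r-1}}e^{s\lambda_j\pi_r/W}$. So $\E\Sigma_{i,r}/\log N$ tends to the left side of \eqref{eq:mean}. The $L$ terms are independent and bounded, and by Hoeffding's inequality $i$ is bad with probability $N^{-\Omega(1)}$.

If $X_i=0$, consider $\xi_t=\ind{V_t\ge r}\exp(\omega_{t,r}\ind{U_t<r=V_t})$. When $U_t\ge r$ it equals $1$. Let $U_t'$ be the largest load in $t$ from the other $s$ groups. Given $U_t<r$, the mean of $\xi_t$ is
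\[
\P(U'_t>r)+e^{\omega_{t,r}}\P(U'_t=r)=\P(U'_t>r)+\P(U'_t\le r)+o(1)=1+o(1).
\]
Hence $\E\prod_{t\ni i}\xi_t=N^{o(1)}$. By Markov's inequality and a sum over $r$, the item is bad with probability at most $N^{\theta-1-\zeta+o(1)}$. The expected number of bad items is thus at most $N^{\theta-\Omega(1)}$, which gives (a).

(b) In a layer of type $j$, the pool of $i$ contains another defective item with probability $1-e^{-\lambda_j}+o(1)$. The product of these probabilities over the $L$ layers is $N^{-\int g\,\dd\mu+o(1)}$. Summing over the possible sets of fewer than $2\eta L$ exceptional layers multiplies it by at most $e^{Lh(2\eta)+O(\eta L)}$. As $\int g\,\dd\mu>\theta$, a union bound over the defective items gives (b) for small $\eta$.

(c) Suppose $B$ violates (c). Add to it $\lceil|B|/2\rceil$ items of $\Gamma(B)$, possibly already in $B$, to get a set of size $u\le2|B|$. At least $\eta Lu/4$ of the $Lu$ choices made by this set fall in pools containing two or more of its items. If these $Lu$ choices are revealed one by one, at least $\eta Lu/8$ of them fall in a pool already chosen. Each does so with conditional probability at most $u/\min_jT_j\le N^{-\kappa/2}$. So (c) fails with probability at most
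\[
\sum_{u\ge1}\big(N\,2^L\,N^{-\kappa\eta L/16}\big)^u=o(1).\qedhere
\]
\end{proof}

\paragraph{First phase of the reconstruction.}
Assume (a)--(c), and process the real groups in order. For an item $i$ with $v_i>0$, compute $\Sigma_{i,v_i}$ with the loads of the preceding real groups replaced by their estimates. Set $\hat X_i=v_i$ if the value obtained is at least $(1-\theta+2\zeta)\log N$. In all other cases set $\hat X_i=0$.

Let $B$ be the set of wrong estimates in the preceding groups. If $i\notin\Gamma(B)$, the computed score differs from the true one by less than $\zeta\log N$. If moreover $i$ is not bad, then $\hat X_i=X_i$. After the current group there are thus at most $\frac32|B|+N^{\theta-2\kappa}$ errors. Since $G$ is constant, (c) applies throughout, and this phase ends with $O(N^{\theta-2\kappa})$ errors.

\paragraph{Second phase of the reconstruction.}
Update all real items simultaneously as follows, the dummy items keeping their true loads. Set $\hat X_i=v_i$ if $v_i>0$ and at least $\eta L$ pools $t\ni i$ satisfy $V_t=v_i$ and contain no other item with current estimate at least $v_i$. Otherwise set $\hat X_i=0$.

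Let $B$ be the current set of errors and let $i\notin\Gamma(B)$. If $i$ is defective, then $v_i=X_i$ by (b), and more than $\eta L$ of the pools in (b) are counted. If $i$ is not defective and $v_i>0$, a counted pool must meet $B\setminus\{i\}$, so fewer than $\eta L$ are counted. In both cases the new estimate is correct. By (c), each update halves the number of errors, and none is left after $\lceil\log_2N\rceil$ updates.

The first phase and each update take $O(NL)$ operations, if one stores the two largest estimates in each pool. This proves the first half of Theorem~\ref{thm:all} for fixed $K$.

\paragraph{The case of large $K$.}
For uniform loads with $K\to\infty$ or $K=\infty$, round the results up to multiples of $1/K_0$, for a constant $K_0$. The rounded levels have probabilities $1/K_0+o(1)$, which is all the proof used. By \eqref{eq:chi}, their functions satisfy $f_r(a)\ge\frac a2\chi(a/K_0)$, and this tends to infinity with $K_0$. So $\mu=(\theta/a^2)\delta_a$ is feasible in \eqref{eq:tau} for large $K_0$. This recovers $S$, and by (b) the exact load of $i\in S$ is its smallest unrounded result.

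\section{Optimality of the threshold}\label{sec:converse}

We prove the second half of Theorem~\ref{thm:all}. Suppose $T\le(1-\gamma)\tau k\log N$. We use constants $\ell,\alpha,\beta>0$ such that
\[
\P(X_i\ge\ell)\ge\alpha p,\qquad\P(0<X_i\le\ell)\ge\beta p.
\]
For fixed $K$, let $\ell$ be the lowest level, $\alpha=1$ and $\beta=\pi_1$. For $K\to\infty$ or $K=\infty$, let $\ell=\gamma/2$, $\alpha=1-\gamma/2$ and $\beta=\gamma/4$.

We first clean the design as in \cite{CGHL21}. Call a pool \emph{ordinary} if its intensity is at most $\log^2N$. Whp every other pool is \emph{saturated}, meaning that it contains two items of load at least $\ell$, of the top level if $K$ is fixed. Let $I$ be the set of items lying in at most $\log^4N$ ordinary pools. Counting incidences gives $|I|=(1-o(1))N$. From now on $\lambda_t=p|P_t\cap I|$, and $t$ ranges over the ordinary pools that meet $I$.

For fixed $K$, the measure $\big((1-\gamma/2)k\log N\big)^{-1}\sum_t\delta_{\lambda_t}$ has mass less than $\tau$, so it violates a constraint of \eqref{eq:tau}. Passing to subsequences, we may assume that either
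\begin{equation}\label{eq:A}
\sum_tf_r(\lambda_t)\le(1-\gamma/2)(1-\theta)k\log N\quad\text{for some fixed }r,
\end{equation}
or
\begin{equation}\label{eq:B}
\alpha^{-1}\sum_tg(\alpha\lambda_t)\le(1-\gamma/2)\theta k\log N.
\end{equation}
For $K\to\infty$ or $K=\infty$, the bound $g\le a^2$ always gives \eqref{eq:B}. The next two propositions therefore complete the proof.

\begin{proposition}
If $K$ is fixed and \eqref{eq:A} holds, then $\P(\hat S=S)\to0$.
\end{proposition}

\begin{proof}
Let $S_r$ be the set of items of $I$ at level $r$, and let $Z$ be $X$ with the loads in $S_r$ set to $0$. Call $t$ \emph{open} if $P_t\cap I$ has no item of level above $r$. This depends only on $Z$. Let $Y$ be the vector of the indicators $Y_t=\ind{P_t\cap S_r\ne\emptyset}$ for open $t$. When the non-ordinary pools are saturated, $V$ is a function of $(Z,Y)$. If in addition $\hat S=S$, then so is $S_r=\hat S\setminus\{i:Z_i>0\}$.

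Put $Q_t(0)=e^{-\lambda_t\pi_r}=1-Q_t(1)$ and $\mathcal H=-\sum_{t\text{ open}}\log Q_t(Y_t)$. Each term is $O(\log^2N)$. The probabilities that $t$ is open with $Y_t=0$, or with $Y_t=1$, are $e^{-\lambda_tq_r}Q_t(0)$ and $e^{-\lambda_tq_r}Q_t(1)$ up to errors $O(p\log^2N)$. Hence
\[
\E\mathcal H=\pi_r\sum_tf_r(\lambda_t)+o(T).
\]
Resampling one load changes it with probability at most $2p$, and changes $\mathcal H$ by $O(\log^6N)$. The Efron--Stein inequality gives $\operatorname{Var}\mathcal H=O(k\log^{12}N)$. Thus whp
\[
\mathcal H\le\mathcal H_0:=(1-\gamma/4)\pi_rk\log(1/p)\qquad\text{and}\qquad|S_r|\ge(1-\gamma/8)\pi_rk.
\]
Given $Z$, at most $e^{\mathcal H_0}$ vectors $Y$ satisfy $\mathcal H\le\mathcal H_0$, since the numbers $e^{-\mathcal H}$ sum to $1$. Also given $Z$, items belong to $S_r$ independently with probabilities at most $p$. It follows that
\[
\P(\hat S=S)\le e^{\mathcal H_0}p^{(1-\gamma/8)\pi_rk}+o(1)=o(1).\qedhere
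\]
\end{proof}

The next proof combines the correlation argument of \cite{MT11,Ald19} with the dilution idea of \cite{CGHL21}. We have to keep track of the intensity of every pool.

\begin{proposition}
If \eqref{eq:B} holds, then $\P(\hat S=S)\to0$.
\end{proposition}

\begin{proof}
Call a defective item \emph{hidden} if setting its load to $0$ leaves $V$ unchanged. Making this change gives
\[
\P(i\text{ is hidden},\ \hat S=S)\le\frac p{1-p}\,\P(i\notin S,\ \hat S=S\cup\{i\}).
\]
The events on the right are disjoint as $i$ varies. So it suffices to show that whp some item is hidden.

Let $\rho=1/\log^2N$. Generate the loads in $I$ in two steps: each item is \emph{active} with probability $p/\rho$, and each active item is defective with probability $\rho$. Let $n_t$ be the number of active items in $P_t$. Let $I'$ be the set of active items that are not the only active item of any ordinary pool. As $T=o(k/\rho)$, whp $|I'|\sim k/\rho$. By Chernoff's bound, whp $\max_tn_t\le2\log^4N$.

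Put $\tilde g(n)=-\alpha\rho n\log(1-e^{-\alpha\rho(n-1)})$ for $n\ge2$, and $\tilde g(0)=\tilde g(1)=0$. For $n\ge2$,
\[
\tilde g(n)\le g(\alpha\rho(n-1))+g(\alpha\rho)\le g(\alpha\rho n)+o(1)
\]
uniformly, since $g$ is uniformly continuous and $g(0)=0$. The variable $\rho n_t$ has mean $\lambda_t$ and variance at most $\rho\lambda_t$. As $g$ also vanishes at infinity, $\E|g(\alpha\rho n_t)-g(\alpha\lambda_t)|\to0$ uniformly in $t$. By Markov's inequality, whp
\[
\sum_t\tilde g(n_t)\le\sum_tg(\alpha\lambda_t)+o(k\log N).
\]

Condition on an active set with all these properties. For $i\in I'$, let $\mathcal E_i$ be the event that $0<X_i\le\ell$ and that each ordinary pool of $i$ contains another active item of load at least $\ell$. Harris' inequality gives $\P(\mathcal E_i)\ge\beta\rho\prod_{t\ni i}(1-e^{-\alpha\rho(n_t-1)})$. By Jensen's inequality and \eqref{eq:B},
\[
\sum_{i\in I'}\P(\mathcal E_i)\ge\beta\rho|I'|\exp\Big(-\frac1{\alpha\rho|I'|}\sum_t\tilde g(n_t)\Big)\ge N^{\gamma\theta/2-o(1)}.
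\]
Each $\mathcal E_i$ is independent of each of the others, with $O(\log^{16}N)$ exceptions. By Chebyshev's inequality, whp one of these events occurs. The corresponding item is hidden when the non-ordinary pools are saturated.
\end{proof}

\section{Comparison of the different precisions}\label{sec:compare}

\begin{proposition}\label{prop:compare}
Let $K$ be fixed.
\begin{enumerate}[label=(\alph*)]
\item If $K\ge2$, then $\tau<\tau_{\rm bin}$ for $\theta<a/(1+a)$, and $\tau=\tau_{\rm bin}=\theta/a^2$ otherwise.
\item For uniform levels, $\tau=(1-\theta)/C_K$ for all small enough $\theta$. Moreover $C_K=e^{-1}\log K+O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound $g\le a^2$ and the choice of a multiple of $\delta_a$ give
\[
\theta/a^2\le\tau\le\max\{\theta/a^2,\ (1-\theta)/\min_rf_r(a)\}.
\]
If $K\ge2$, then all $\pi_r<1$. As $\chi$ is strictly decreasing, \eqref{eq:chi} gives $f_r(a)>h(1/2)=a$, and (a) follows.

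For uniform levels we have $f_1\le f_r$ and $\max f_1=C_K$, so $\tau\ge(1-\theta)/C_K$. A mass $(1-\theta)/C_K$ at a maximizer of $f_1$ also meets the constraint on $g$ when $\theta$ is small. Finally, $\chi(u)=\log_+(1/u)+O(1)$, so \eqref{eq:chi} gives $f_1(\lambda)=\lambda e^{-\lambda}\log K+O(1)$ uniformly in $\lambda$ and $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}(iii)]
Take $\theta$ as in Proposition~\ref{prop:compare}(b) and $N=\lceil p^{-1/(1-\theta)}\rceil$. Theorem~\ref{thm:all} gives $\hat S=S$ whp with at most $(1+\gamma+o(1))k\log(1/p)/C_K$ tests. If estimates of size above $4k$ are replaced by $\emptyset$, the expected number of errors is $o(k)$. This proves the upper bound.

For the lower bound, let $Z$ be $X$ with the lowest positive level set to $0$, and let $H$ denote entropy. Given $Z$, the result $V_t$ is random only if $Z$ vanishes on $P_t$. With $y=\big((1-p)/(1-pq_1)\big)^{|P_t|}$ we obtain, uniformly over pool sizes,
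\[
H(V_t\mid Z)=(1-pq_1)^{|P_t|}h(y)=y^{K-1+o(1)}h(y)\le C_K/K+o(1).
\]
Also $H(X\mid Z)\sim(k/K)\log(1/p)$. Fano's inequality for each item and the concavity of $h$ give $H(X\mid V,Z)\le Nh(\epsilon p)\sim\epsilon k\log(1/p)$. We conclude from $H(X\mid Z)\le\sum_tH(V_t\mid Z)+H(X\mid V,Z)$.
\end{proof}

\begin{remark}
For each $\epsilon\in(0,1)$, we have $E^*_\epsilon(p,K)=O(p)$ if and only if $\liminf\log K/\log(1/p)>0$. Indeed, the upper bound of Section~\ref{sec:box} only needs $pK^{m-1}\to\infty$ for some fixed $m$. Conversely, replacing $K$ by a multiple cannot increase $E^*_\epsilon$, as results can be rounded. Along a sequence with $\log K=o(\log(1/p))$, we can therefore apply Theorem~\ref{thm:most}(ii) to a suitable multiple of $K$.
\end{remark}

\section{Limits of the model and open questions}

\paragraph{Critical precisions.}
Theorem~\ref{thm:most} does not give the constant when $pK^{m-1}$ tends to a positive finite limit. Accidental coincidences of $m$ results are then about as numerous as the defective items.

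\paragraph{Fixed precision and fixed error rate.}
The bounds in Theorem~\ref{thm:most}(iii) only meet as $\epsilon\to0$. For $K\ge2$, we do not know whether leaving a proportion $\epsilon$ of the items untested is optimal, as it is in case (ii).

\paragraph{Noise and dilution.}
All our results assume that a test returns exactly the largest load in the pool. In PCR the measurement is noisy and weak samples are lost in large pools. It would be useful to know how much of the gain over binary testing survives these effects.

\end{document}
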